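# A SHARP LOWER BOUND FOR PAIRWISE SMOOTHING OF OPTIMIZATION PROBLEMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far lower level nondegeneracy can be removed from methods that replace each complementarity condition by a smooth monotone curve. Consider $m$ complementarity pairs in independent variables and strongly convex quadratic objectives of condition number at most $\kappa$, where $\kappa>1$. Put $\rho=((\kappa-1)/(\kappa+1))^2$. For every sequence of such smoothings, there is an objective for which local minimizers of the smoothed problems accumulate at a point where at least $\lceil\rho m\rceil-1$ pairs admit a descent direction. The rounded Fischer-Burmeister function in the SSLE algorithm of Zhang, Zhu and Fang never does worse, whereas the smoothing $y_iw_i=\mu$ reaches $m-1$ for every $\kappa>1$. In particular, for $m\ge2$, a smoothing of this kind can guarantee B-stationary limits if and only if $\kappa\le(\sqrt m+1)/(\sqrt m-1)$. Under MPEC-LICQ and a strong second order condition, a version of the upper bound also covers $C^2$ objectives, upper level constraints and inexact KKT points.

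*2020 Mathematics Subject Classification:* 90C33, 90C30, 65K05.

*Keywords and phrases:* mathematical programs with equilibrium constraints, smoothing, degeneracy, B-stationarity, lower bound.

## 1. Introduction

Mathematical programs with equilibrium constraints (MPEC) model decisions that must anticipate the response of a system in equilibrium, see [9]. Their feasible sets have corners, and a common way of solving them is to round these corners.

In this paper, we study the problem

$$
\min\ f(x,y)\quad\text{s.t.}\quad Ax\le b,\quad w=Nx+My+q,\quad 0\le w\perp y\ge0, \tag{1.1}
$$

where $x\in\mathbb R^n$ and $y,w\in\mathbb R^m$. The methods in [3, 4, 8] replace each complementarity condition by the hyperbola $y_iw_i=\mu$. In their sequential system of linear equations (SSLE) algorithm, Zhang, Zhu and Fang [14] instead use a smoothed Fischer-Burmeister function that changes the constraint only in a disc of radius $e$. Their convergence theorems assume that accumulation points are nondegenerate, that is, $(y_i^*,w_i^*)\ne(0,0)$ for all $i$. We ask what can be guaranteed without this assumption, and whether another smoothing function could guarantee more.

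The closest earlier result is due to Fukushima and Pang [5]. Under the linear independence constraint qualification for MPEC (MPEC-LICQ), they proved that limits of second order points of their smoothed problems are B-stationary, provided the sequence is asymptotically weakly nondegenerate. For the relaxation $y_iw_i\le\mu$, Scholtes [11] obtained B-stationarity when the multipliers of the degenerate pairs do not vanish. A relaxation confined to a neighborhood of the corner is studied in [12], and weaker constraint qualifications in [13]. Examples of failure for particular methods can be found in [1, 7]. We know of no earlier quantitative bound that applies to all smoothing functions.

We measure failure by the *defect* of a limit point, which is the number of degenerate pairs that admit a descent direction. Its worst-case value turns out to be governed by the Kantorovich ratio

$$
\rho(\kappa)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .
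$$

In Section 3, under MPEC-LICQ and a strong second order condition, we show that the smoothing of [14] leaves at most a fraction $\rho(\kappa)$ of the degenerate pairs defective. Here $\kappa$ is a condition number of the reduced Hessian. No strict complementarity or asymptotic nondegeneracy is assumed.

In Section 4, we prove a matching lower bound for all smoothings that replace each pair by a monotone $C^1$ curve. The curves may be nonconvex, shifted, and different for different pairs. The bound holds for every matrix $M$, for exact local minimizers, and for strongly convex quadratic problems with a unique B-stationary point. Thus the smoothing of [14] is optimal in this sense. The hyperbola that it was meant to replace is not.

## 2. Preliminaries and Smoothing

We write $z=(x,y,w)$ and $t_i=(y_i,w_i)$, and use $dz$, $dt_i$ for increments. We regard $f$ as a function of $z$ and denote the rows of $A$ by $a_j$. For a feasible point $z^*$ of (1.1), let

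$$
Z=\{dz: dw=Ndx+Mdy\},\qquad I^*=\{j:a_jx^*=b_j\},
$$

$$
I_w=\{i:w_i^*=0<y_i^*\},\qquad I_y=\{i:y_i^*=0<w_i^*\},
$$

$$
I_0=\{i:y_i^*=w_i^*=0\},\qquad m_0=|I_0|.
$$

Norms are Euclidean unless indicated otherwise. We make two standing assumptions.

**H 2.1.** $f$ is of class $C^2$.

**H 2.2** (MPEC-LICQ). At the point $z^*$ under consideration, the linear forms $a_jdx$ $(j\in I^*)$, $dy_i$ $(i\in I_0\cup I_y)$ and $dw_i$ $(i\in I_0\cup I_w)$ are linearly independent on $Z$.

The point $z^*$ is *B-stationary* if $\nabla f(z^*)^Tdz\ge0$ for every feasible direction $dz$. It is *weakly stationary* if

$$
\nabla f(z^*)^Tdz+\sum_{j\in I^*}\lambda_j^*a_jdx-\sum_{i=1}^m(\pi_i^*)^Tdt_i=0\qquad\forall\,dz\in Z \tag{2.1}
$$

for some $\lambda_j^*\ge0$ and $\pi_i^*\in\mathbb R^2$, where the first component of $\pi_i^*$ vanishes for $i\in I_w$ and the second vanishes for $i\in I_y$. By H 2.2 these multipliers are unique, and we define

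$$
\operatorname{def}(z^*)=\big|\{i\in I_0:\ \pi_i^*\text{ has a negative component}\}\big|.
$$

The next proposition is well known [9, 10].

**Proposition 2.1.** *A weakly stationary point $z^*$ is B-stationary if and only if $\operatorname{def}(z^*)=0$.*

**Proof.** Suppose that a component of $\pi_i^*$, $i\in I_0$, is negative. Choose $dz\in Z$ on which the corresponding form in H 2.2 equals $1$ and all the others vanish. This direction is feasible, and it is a descent direction by (2.1).

Conversely, every feasible direction satisfies $a_jdx\le0$ on $I^*$, $dt_i\ge0$ on $I_0$, and $(\pi_i^*)^Tdt_i=0$ off $I_0$. If the defect is zero, (2.1) gives $\nabla f(z^*)^Tdz\ge0$. ∎

We now describe the smoothings to be compared. Put $u^+=\max\{u,0\}$.

**Definition 2.1.** For $\delta>0$, a *$\delta$-smoothing* is a tuple of $C^1$ functions $\sigma_1,\dots,\sigma_m:\mathbb R\to\mathbb R$ with

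$$
0\le\sigma_i'\le1,\qquad |\sigma_i(u)-u^+|\le\delta\quad\text{for }|u|\le1 .
$$

The associated *smoothed problem* is

$$
\min\ f(x,y)\quad\text{s.t.}\quad Ax\le b,\quad w=Nx+My+q,\quad w_i=\sigma_i(w_i-y_i),\ \ i=1,\dots,m. \tag{2.2}
$$

Thus the $i$th pair moves on the curve $w_i=\sigma_i(u)$, $y_i=\sigma_i(u)-u$. The definition covers the Chen-Mangasarian functions [2]. It also covers the positive branch of $y_iw_i=\mu$, for which $\sigma_i(u)=(u+\sqrt{u^2+4\mu})/2$.

The constraint used in [14] is $\phi_e(y_i,w_i)=0$, where, for scalars $y,w$,

$$
\phi_e(y,w)=\begin{cases}y+w-\sqrt{y^2+w^2},& y^2+w^2\ge e^2,\\[1mm] y+w-\dfrac{y^2+w^2}{2e}-\dfrac e2,& y^2+w^2<e^2.\end{cases}
$$

Its zero set consists of the rays $\{(y,0):y>e\}$ and $\{(0,w):w>e\}$, joined by the quarter circle with center $(e,e)$ from $(e,0)$ to $(0,e)$. We call this the *circular smoothing*. It is an $e$-smoothing, with $\sigma_i(u)=u/2+e-\frac12\sqrt{2e^2-u^2}$ for $|u|\le e$.

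Points of the closed arc have norm between $(\sqrt2-1)e$ and $e$. On the whole zero set, $\nabla\phi_e$ is a nonnegative unit normal vector, and on the arc it points to the center.

For the lower bound we take $n=m$, $N=I$, $q=0$, no constraints $Ax\le b$, and any matrix $M$, for instance any $P$ matrix. Then $x=w-My$, and in the coordinates $(y,w)$ problem (1.1) becomes

$$
\min\ f(y,w)\quad\text{s.t.}\quad 0\le w\perp y\ge0. \tag{2.3}
$$

Here H 2.2 holds at every feasible point, and $\pi_i^*=(\partial f/\partial y_i,\partial f/\partial w_i)$ at weakly stationary points. We denote by $\mathcal Q(m,\kappa)$ the set of quadratic functions of $(y,w)$ whose Hessian is positive definite with condition number at most $\kappa$.

## 3. Convergence of the Circular Smoothing

In this section, $e_k\to0$, the point $z^k$ is feasible for the circular smoothing of radius $e_k$, and $z^k\to z^*$. Then $z^*$ is feasible for (1.1). Put

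$$
n_i^k=\nabla\phi_{e_k}(t_i^k),\qquad E_k=\{i:\|t_i^k\|\le e_k\}.
$$

For large $k$, the inequalities outside $I^*$ are inactive, $E_k\subseteq I_0$, and each pair outside $I_0$ lies on the same half-axis as at $z^*$. We consider only such $k$, and require the following accuracy.

**H 3.1.** There are $\varepsilon_k\ge0$ tending to zero, $\lambda^k\ge0$ and $\nu^k\in\mathbb R^m$ such that $(Ax^k-b)^T\lambda^k=0$ and

$$
\Big|\nabla f(z^k)^Tdz+\sum_j\lambda_j^ka_jdx-\sum_i\nu_i^k(n_i^k)^Tdt_i\Big|\le\varepsilon_ke_k\|dz\|\qquad\forall\,dz\in Z, \tag{3.1}
$$

$$
\nu_i^k\ge-\varepsilon_k\qquad\forall\,i\in E_k. \tag{3.2}
$$

The sign test (3.2) takes the place of the requirement, in the stopping rule of [14], that no pair lie inside the disc.

**Lemma 3.1.** *If each $z^k$ is a local minimizer of its smoothed problem, then H 3.1 holds for large $k$, with the left side of (3.1) equal to zero.*

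**Proof.** By H 2.2 the active constraint gradients of the smoothed problem are independent on $Z$, so KKT multipliers exist.

Let $i\in E_k$. By H 2.2 there is a linear map $L_i:\mathbb R^2\to Z$, independent of $k$, such that $L_i\xi$ has $dt_i=\xi$ and annihilates all the other forms in H 2.2. Move $t_i^k$ along the arc by arclength $h\ge0$, which is possible in at least one direction. The displacement is

$$
\xi(h)=h\xi_0+\frac{h^2}{2e_k}n_i^k+O(h^3),\qquad \|\xi_0\|=1,\quad \xi_0\perp n_i^k .
$$

For small $h$, the point $z^k+L_i\xi(h)$ is feasible. By the KKT conditions, its objective value exceeds $f(z^k)$ by

$$
\frac{h^2}{2}\Big(\frac{\nu_i^k}{e_k}+(L_i\xi_0)^T\nabla^2f(z^k)L_i\xi_0\Big)+o(h^2).
$$

Hence $\nu_i^k\ge-Ce_k$, with $C$ independent of $k$. ∎

**Lemma 3.2.** *Under H 3.1, $z^*$ is weakly stationary, $\lambda_j^k\to\lambda_j^*$ for $j\in I^*$, and $\nu_i^kn_i^k\to\pi_i^*$. Moreover, $\operatorname{def}(z^*)\le|I_0\setminus E_k|$ for large $k$.*

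**Proof.** The multiplier terms in (3.1) are combinations of the independent forms in H 2.2, and their sum converges to $-\nabla f(z^*)^Tdz$ on $Z$. So their coefficients converge, and (2.1) follows. If $i\in E_k$ for infinitely many $k$, then (3.2) gives $\pi_i^*\ge0$. This proves the last assertion. ∎

Let $I^+=\{j\in I^*:\lambda_j^*>0\}$. For $I^+\subseteq J\subseteq I^*$, define

$$
T_J=\{dz\in Z:\ a_jdx=0\ (j\in J),\ \ dy_i=0\ (i\in I_y),\ \ dw_i=0\ (i\in I_w)\}.
$$

**H 3.2.** The bilinear form $\langle dz,dz'\rangle=dz^T\nabla^2f(z^*)dz'$ is positive definite on $T_{I^+}$.

This is the second order assumption of [14], extended by leaving both components of each degenerate pair free. It holds whenever $f$ is strongly convex in $(x,y)$.

Suppose $m_0\ge1$, and put $\Pi\,dz=(dt_i)_{i\in I_0}$. By H 2.2, $\Pi$ maps $T_J$ onto $\mathbb R^{2m_0}$. Let $\Lambda_J\zeta$ minimize $\langle dz,dz\rangle$ subject to $dz\in T_J$ and $\Pi\,dz=\zeta$. The map $\Lambda_J$ is linear, and its range is the $\langle\cdot,\cdot\rangle$-orthogonal complement of $T_J\cap\ker\Pi$ in $T_J$.

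Define the positive definite reduced Hessian $S_J$ by $\zeta^TS_J\zeta'=\langle\Lambda_J\zeta,\Lambda_J\zeta'\rangle$. Since $T_{I^*}\subseteq T_J\subseteq T_{I^+}$, we have $S_{I^+}\preceq S_J\preceq S_{I^*}$. Set

$$
\kappa(z^*)=\lambda_{\max}(S_{I^*})/\lambda_{\min}(S_{I^+}).
$$

For problem (2.3) with $f\in\mathcal Q(m,\kappa)$, the minimum defining $\zeta^TS_J\zeta$ lies between $\lambda_{\min}(\nabla^2f)\|\zeta\|^2$ and $\lambda_{\max}(\nabla^2f)\|\zeta\|^2$. Hence $\kappa(z^*)\le\kappa$ in that case.

We use the following consequence of the Kantorovich inequality [6].

**Lemma 3.3.** *Let $S$ be symmetric with eigenvalues in $[\alpha,\beta]$, $\alpha>0$. Suppose that $\zeta=\zeta'+\zeta''$, $\zeta'\perp\zeta''$ and $\zeta'\perp S\zeta$. Then $\|\zeta'\|^2\le\rho(\beta/\alpha)\|\zeta\|^2$.*

**Proof.** Assume $\zeta\ne0$. Since $(S-\alpha I)(\beta I-S)\succeq0$,

$$
(\alpha+\beta)\zeta^TS\zeta\ge\|S\zeta\|^2+\alpha\beta\|\zeta\|^2\ge2\sqrt{\alpha\beta}\,\|S\zeta\|\|\zeta\| .
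$$

Also $\zeta^TS\zeta=(\zeta'')^TS\zeta\le\|\zeta''\|\|S\zeta\|$. Therefore

$$
\|\zeta''\|^2\ge\frac{4\alpha\beta}{(\alpha+\beta)^2}\|\zeta\|^2=(1-\rho(\beta/\alpha))\|\zeta\|^2 .
$$

The assertion follows from $\|\zeta\|^2=\|\zeta'\|^2+\|\zeta''\|^2$. ∎

**Theorem 3.1.** *Suppose that H 2.1-H 3.2 hold and $m_0\ge1$. Put $\rho=\rho(\kappa(z^*))$. Then:*

(i) *$\operatorname{def}(z^*)\le\rho m_0$. In particular, $z^*$ is B-stationary if $m_0=1$, or if $m_0\ge2$ and $\kappa(z^*)<(\sqrt{m_0}+1)/(\sqrt{m_0}-1)$.*

(ii) *If $f$ is quadratic and the $z^k$ are local minimizers of their smoothed problems, then $\operatorname{def}(z^*)=0$ or $\operatorname{def}(z^*)<\rho m_0$.*

(iii) *$(\sqrt2-1)e_k\le\|z^k-z^*\|\le Ce_k$ for some constant $C$.*

**Proof.** Put $\Delta^k=z^k-z^*$, and consider any subsequence on which $\|\Delta^k\|>e_k$. After passing to a further subsequence, the following do not depend on $k$:

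- the active set $J$ at $x^k$;
- the set $P=I_0\setminus E_k$;
- the ray containing $t_i^k$, and hence the normal $n_i=n_i^k$, for each $i\in P$.

By Lemma 3.2, $I^+\subseteq J\subseteq I^*$. Also $\Delta^k\in T_J$, and we may assume that $\Delta^k/\|\Delta^k\|\to\Delta\ne0$. Define

$$
W=\{dz\in T_J:\ dt_i=0\ (i\in I_0\setminus P),\ \ n_i^Tdt_i=0\ (i\in P)\}.
$$

For $dz\in W$ all multiplier terms in (3.1) vanish. Thus $|\nabla f(z^k)^Tdz|\le\varepsilon_ke_k\|dz\|$, and in the limit $\nabla f(z^*)^Tdz=0$. Subtracting, dividing by $\|\Delta^k\|>e_k$ and letting $k\to\infty$, we obtain

$$
\langle\Delta,dz\rangle=0\qquad\forall\,dz\in W. \tag{3.3}
$$

Since $W\supseteq T_J\cap\ker\Pi$, it follows that

$$
\Delta=\Lambda_J\zeta,\qquad\text{where }\zeta=\Pi\Delta\ne0. \tag{3.4}
$$

Let $\zeta_P$ be obtained from $\zeta$ by setting the pairs outside $P$ to zero. For $i\in P$ we have $t_i^*=0$ and $n_i^Tt_i^k=0$, so $\Lambda_J\zeta_P\in W$. Then (3.3) gives $\zeta_P^TS_J\zeta=0$, and Lemma 3.3 yields

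$$
\|\zeta_P\|^2\le\rho\|\zeta\|^2. \tag{3.5}
$$

(i) Suppose that the defect is positive. By Lemma 3.2, $I_0\setminus E_k$ is nonempty for large $k$, so $\|\Delta^k\|>e_k$ and the preceding argument applies with $|P|\ge\operatorname{def}(z^*)$. At $z^k$, each pair in $P$ has norm greater than $e_k$, while each pair in $I_0\setminus P$ has norm at most $e_k$. Comparing averages and passing to the limit gives

$$
\|\zeta_P\|^2\ge\frac{|P|}{m_0}\|\zeta\|^2. \tag{3.6}
$$

Hence $|P|\le\rho m_0$. The stated conditions on $m_0$ and $\kappa(z^*)$ give $\rho m_0<1$, and Proposition 2.1 then applies.

(ii) Again suppose that the defect is positive. The gradient is affine, and by Lemma 3.1 the residual in (3.1) may be taken to be zero. So (3.3)-(3.5) hold with $\Delta^k$ itself in place of $\Delta$. Since $\rho<1$, (3.5) shows that $P\ne I_0$. For $\zeta=\Pi\Delta^k$, inequality (3.6) is therefore strict, and $|P|<\rho m_0$.

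(iii) The lower estimate holds because every point of the curve has norm at least $(\sqrt2-1)e_k$. Suppose that $\|\Delta^k\|/e_k\to\infty$ along a subsequence. Then the pairs of $\zeta$ outside $P$ vanish, so $\zeta=\zeta_P$. This contradicts (3.4) and (3.5). ∎

## 4. Lower Bound for All Pairwise Smoothings

In this section we work with problem (2.3). The idea of the construction is as follows. On each curve there is a threshold value of $w$ beyond which a pair can be trapped, although increasing $y$ would lower the objective. Below the threshold the curve must be steep. A pair whose objective penalizes $y$ is therefore pushed almost up to its own threshold. We use the pairs with large thresholds to pull those with small thresholds into their traps.

Fix $\kappa>1$ and an integer $r$ with $1\le r<\rho(\kappa)m$. Denote

$$
\tau=\frac{\kappa-1}{2\sqrt\kappa},\qquad \gamma=\frac{\tau}{\sqrt{r(m-r)}},\qquad \omega=1+2\tau^2,
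$$

$$
\alpha=\frac{\kappa+1}{2\kappa},\qquad \beta=\frac{\kappa+1}2,\qquad \theta=1-\alpha .
$$

Since $\tau^2/(1+\tau^2)=\rho(\kappa)>r/m$, we have $\gamma(m-r)>1$. Choose $\eta\in(0,1)$ and then $K$ such that

$$
\eta\gamma(m-r)>1,\qquad K=2+\frac{3(\omega+2r\gamma)}{1-\eta}. \tag{4.1}
$$

For scalars $y,w$, let $h_\pm(y,w)=-y+\frac12y^2+\frac12w^2\pm\theta yw$.

Consider partitions $\{1,\dots,m\}=U\cup V\cup D$ such that either $|U|+|V|=r$, or $|U|>r$ and $V=\emptyset$. Note that $|D|=m-r\ge1$ whenever $V\neq\emptyset$. Define

$$
f_{V,D}=\sum_{i\in V}\Big(-2y_i+\frac{y_i^2+w_i^2}2\Big)+\sum_{i\in D}\Big(Ky_i+\frac{y_i^2+\omega w_i^2}2\Big)-\gamma\Big(\sum_{i\in V}w_i\Big)\Big(\sum_{i\in D}w_i\Big),
$$

$$
f=\sum_{i\in U}h_\pm(y_i,w_i)+f_{V,D}, \tag{4.2}
$$

where a sign is chosen for each $i\in U$. Let $\mathcal F$ be the finite set of all functions (4.2), together with those obtained from them by exchanging $y_i$ and $w_i$ in some of the pairs.

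**Lemma 4.1.** *Every $f\in\mathcal F$ belongs to $\mathcal Q(m,\kappa)$. Problem (2.3) with this objective has exactly one B-stationary point, and its distance from the origin is at least $1$. The origin is weakly stationary with defect at least $r$.*

**Proof.** It suffices to consider (4.2). The Hessian $S$ of $f_{V,D}$ with respect to its $w$ variables is a principal submatrix of

$$
\begin{pmatrix}I_r&-\gamma\mathbf 1\mathbf 1^T\\-\gamma\mathbf 1\mathbf 1^T&\omega I_{m-r}\end{pmatrix}.
$$

Every eigenvalue of this matrix is $1$, $\omega$, or an eigenvalue of $\begin{pmatrix}1&-\tau\\-\tau&\omega\end{pmatrix}$. The last matrix has trace $\alpha+\beta$ and determinant $\alpha\beta$. So its eigenvalues are $\alpha$ and $\beta$, and its diagonal entries $1,\omega$ lie between them. The remaining eigenvalues of $\nabla^2f$ are $1$ or $1\pm\theta$, which also lie in $[\alpha,\beta]$. Since $\beta/\alpha=\kappa$, we have $f\in\mathcal Q(m,\kappa)$.

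On the feasible set the products $y_iw_i$ vanish. There $f$ is the sum of a strictly convex function of $y$ and a positive definite form in $w$. The direction $(0,-w)$ is feasible, so a B-stationary point has $w=0$. Its $y$ must then minimize the first summand over $y\ge0$, which gives $y_i=1,2,0$ on $U,V,D$, respectively. This point is the global minimizer.

At the origin, $\pi_i^*=(-1,0),(-2,0),(K,0)$ on $U,V,D$, respectively. The defect is therefore $|U|+|V|\ge r$. ∎

Put $C_1=5m(K+1)$, and choose $R\ge21$ such that

$$
\tfrac14(R-1)^2>2C_1+200m\beta. \tag{4.3}
$$

Let $0<\delta\le\delta_0:=1/(4R^2)$ and $\Omega=[-4\delta,R\sqrt\delta]$. Given a $\delta$-smoothing, we regard $w_i=\sigma_i(u)$ and $y_i=\sigma_i(u)-u$ as functions of $u$, and write

$$
s_i=\sigma_i',\qquad \bar s_i=1-s_i,\qquad g_i=s_iw_i+\bar s_i(2-y_i).
$$

Thus $w_i'=s_i\ge0$ and $y_i'=-\bar s_i\le0$. Moreover, $|y_i|\le5\delta$ on $[-4\delta,1]$. We call the $i$th pair *regular* if

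$$
g_i>0\quad\text{and}\quad g_i\ge\bar s_i\qquad\text{on }\Omega. \tag{4.4}
$$

**Lemma 4.2.** *Suppose that $\sigma_i'(0)\ne1$ and that the $i$th pair is not regular. Then $h_+$ or $h_-$ has a local minimizer on the $i$th curve with $|u|\le2R\sqrt\delta$.*

**Proof.** We omit the index $i$. Along the curve,

$$
\frac{d}{du}h_\pm=g-\bar s\pm\theta(sy-\bar sw).
$$

Suppose that both derivatives are nonnegative on $\Omega$. Then $g\ge\bar s+\theta|sy-\bar sw|$ there. At a zero of $g$ we would have $s=1$ and $y=0$, and then $w=g=0$. This would mean $u=0$ and $\sigma'(0)=1$, which is excluded. So (4.4) holds, contrary to the assumption.

Hence one of the two functions, say $h$, has a negative derivative at some $u_0\in\Omega$. Since $w=u+y$,

$$
|h-\tfrac12u^2|=|-y+y^2+uy\pm\theta yw|\le20\delta\qquad\text{on }[-4\delta,1].
$$

It follows that

$$
h(u_0)\le\tfrac12R^2\delta+20\delta<2R^2\delta-20\delta\le h(2R\sqrt\delta).
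$$

The minimum of $h$ over $[u_0,2R\sqrt\delta]$ is therefore attained in the interior. ∎

For a regular pair, define the *threshold*

$$
c_i=\Big(\max_{\Omega}\ s_i/g_i\Big)^{-1}.
$$

Since $|y_i|\le\delta$ on $[0,\sqrt\delta]$, the mean value theorem gives a point of this interval at which $\bar s_i\le2\sqrt\delta$. At that point $s_i\ge0.8$ and $g_i\le\sqrt\delta+\delta+6\sqrt\delta\le8\sqrt\delta$. Consequently,

$$
0<c_i\le10\sqrt\delta<1,\qquad g_i\ge c_is_i\quad\text{on }\Omega, \tag{4.5}
$$

and $g_i=c_is_i$ at some point of $\Omega$ where $s_i>0$.

**Lemma 4.3.** *Suppose that $D\ne\emptyset$, that all pairs in $V\cup D$ are regular, and that $c_i\le c_j$ for $i\in V$, $j\in D$. Then $f_{V,D}$ has a local minimizer on the product of the corresponding curves, with all $u_i\in\Omega$.*

**Proof.** Let $c=\min_{j\in D}c_j$, and let $F(u)$ denote $f_{V,D}$ as a function of the curve parameters. Then

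$$
\frac{\partial F}{\partial u_i}=\begin{cases}g_i-s_i\gamma\sum_{j\in D}w_j,& i\in V,\\[1mm] s_i\big(\omega w_i-\gamma\sum_{j\in V}w_j\big)-\bar s_i(K+y_i),& i\in D.\end{cases} \tag{4.6}
$$

We construct a box $B=\prod_{i\in V\cup D}[\ell_i,R\sqrt\delta]$ on which the minimum of $F$ is attained only in the interior.

*Left endpoints for $i\in V$.* Choose $\ell_i\in\Omega$ at which $g_i=c_is_i$ and $s_i>0$. At this point, (4.4) gives $\bar s_i\le c_is_i$, and

$$
s_iw_i=c_is_i-\bar s_i(2-y_i),\qquad 0<2-y_i\le3 .
$$

Hence $-2c_i\le w_i(\ell_i)\le c_i$.

*Left endpoints for $i\in D$.* Since $y_i(-4\delta)-y_i(0)\ge2\delta$, there is $u_i^0\in(-4\delta,0)$ with $\bar s_i(u_i^0)\ge\frac12$. Also $w_i(u_i^0)\le\delta$.

- **Case A.** If $w_i(u_i^0)\ge\eta c$, set $\ell_i=u_i^0$.
- **Case B.** Otherwise, choose $\ell_i\in(u_i^0,R\sqrt\delta)$ with $w_i(\ell_i)=\eta c$. This is possible because $w_i(R\sqrt\delta)\ge20\sqrt\delta>\eta c$.

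For all $i\in V\cup D$ we now have $|w_i(\ell_i)|\le20\sqrt\delta$, and hence $\ell_i\le20\sqrt\delta+5\delta<R\sqrt\delta$. Since the $w_i$ are nondecreasing, throughout $B$

$$
w_i\ge-2c\quad(i\in V),\qquad w_i\ge\eta c\quad(i\in D). \tag{4.7}
$$

*The faces $u_i=\ell_i$.* For $i\in V$, relations (4.1), (4.6) and (4.7) give

$$
\frac{\partial F}{\partial u_i}\le s_ic\,\big(1-\eta\gamma(m-r)\big)<0 .
$$

For $i\in D$ in Case A,

$$
\frac{\partial F}{\partial u_i}\le\omega+2r\gamma-\tfrac12(K-1)<0 .
$$

For $i\in D$ in Case B, (4.5) gives $g_i\ge cs_i$. Together with $w_i=\eta c$, this yields $3\bar s_i\ge(1-\eta)cs_i$. In particular $\bar s_i>0$, and

$$
\frac{\partial F}{\partial u_i}\le cs_i(\omega+2r\gamma)-\bar s_i(K-1)\le\bar s_i\Big(\frac{3(\omega+2r\gamma)}{1-\eta}-K+1\Big)=-\bar s_i<0 .
$$

So no minimizer of $F$ over $B$ lies on one of these faces.

*The faces $u_i=R\sqrt\delta$.* On $B$ we have $|F-\frac12w^TSw|\le C_1\delta$. Here $S$ is the matrix from the proof of Lemma 4.1, whose eigenvalues lie in $[\frac12,\beta]$. At the corner $\ell=(\ell_i)$,

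$$
F(\ell)\le(C_1+200m\beta)\delta .
$$

On the face $u_i=R\sqrt\delta$ we have $w_i\ge(R-1)\sqrt\delta$. By (4.3),

$$
F\ge\big(\tfrac14(R-1)^2-C_1\big)\delta>F(\ell).
$$

Thus every minimizer of $F$ over $B$ is an interior point, and hence a local minimizer. ∎

**Theorem 4.1.** *Let $\kappa>1$, let $r$ be an integer with $1\le r<\rho(\kappa)m$, and let $0<\delta\le\delta_0$.*

(i) *For every $\delta$-smoothing of (2.3), there is $f\in\mathcal F$ for which the smoothed problem has a local minimizer with $\|(y,w)\|_\infty\le3R\sqrt\delta$.*

(ii) *If $\sigma_1=\dots=\sigma_m=\sigma$ and $\sigma(u)\ge u^+$ for all $u$, then one can always take the same function, namely (4.2) with $U=\emptyset$ and $V=\{1,\dots,r\}$.*

**Proof.** (i) Exchanging $y_i$ and $w_i$ replaces $\sigma_i(u)$ by $\sigma_i(-u)+u$. This preserves Definition 2.1 and the family $\mathcal F$, and replaces $\sigma_i'(0)$ by $1-\sigma_i'(0)$. So we may assume that $\sigma_i'(0)\ne1$ for all $i$.

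Let $U$ be the set of pairs that are not regular, with signs chosen according to Lemma 4.2. Let $V$ consist of the $(r-|U|)^+$ regular pairs with the smallest thresholds, and let $D$ consist of the remaining pairs. The summands in (4.2) depend on disjoint sets of pairs. By Lemmas 4.2 and 4.3, each of them has a local minimizer with $|u_i|\le2R\sqrt\delta$. Together these form a local minimizer of $f$ with $|y_i|,|w_i|\le2R\sqrt\delta+\delta$.

(ii) Here $w_i\ge0$, so $g_i-\bar s_i=s_iw_i+\bar s_i(1-y_i)\ge0$ on $\Omega$. At a zero of $g_i$ we would have $s_i=1$ and $w_i=0$. This is impossible, since a nonnegative $C^1$ function has derivative zero wherever it vanishes. So all pairs are regular. Their thresholds are equal, and Lemma 4.3 applies. ∎

The two bounds now meet.

**Theorem 4.2.** *Let $m\ge2$, $\kappa>1$ and $r^*=\lceil\rho(\kappa)m\rceil-1$, and consider problem (2.3).*

(i) *For every $f\in\mathcal Q(m,\kappa)$, each accumulation point of local minimizers of the circular smoothing, as $e_k\to0$, is weakly stationary with defect at most $r^*$.*

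(ii) *Suppose $r^*\ge1$. For every sequence of $\delta_k$-smoothings with $\delta_k\to0$, there is $f\in\mathcal Q(m,\kappa)$ for which local minimizers of the smoothed problems accumulate at a weakly stationary point with defect at least $r^*$.*

*Consequently, there is a sequence of $\delta_k$-smoothings with $\delta_k\to0$ whose local minimizers accumulate only at B-stationary points, for all $f\in\mathcal Q(m,\kappa)$, if and only if*

$$
\kappa\le\frac{\sqrt m+1}{\sqrt m-1}.
$$

**Proof.** (i) By Lemmas 3.1 and 3.2, the accumulation point is weakly stationary. If its defect is positive, Theorem 3.1(ii) shows that it is less than $\rho(\kappa(z^*))m_0\le\rho(\kappa)m$.

(ii) Apply Theorem 4.1(i) with $r=r^*$. Since $\mathcal F$ is finite, the same $f$ occurs for infinitely many $k$. The corresponding local minimizers tend to the origin, and Lemma 4.1 applies.

Finally, $r^*=0$ is equivalent to $\rho(\kappa)m\le1$, which is the displayed inequality. The last assertion now follows from Proposition 2.1. ∎

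In Theorem 4.2(ii) the objective is chosen after the smoothings. If global convexity is not required, one problem serves for all smoothings, including those designed with knowledge of the objective.

**Corollary 4.1.** *Let $\kappa$ and $r$ be as in Theorem 4.1. There are a problem (1.1) with $n=m+1$ and $f\in C^\infty$, and a finite set $Y$ of weakly stationary points, with the following properties. Each $z^*\in Y$ satisfies H 2.2, H 3.2, $\kappa(z^*)\le\kappa$ and $\operatorname{def}(z^*)\ge r$. Every $\delta$-smoothing with $\delta\le\delta_0$ has a local minimizer within distance $O(\sqrt\delta)$ of $Y$.*

**Proof.** Enumerate $\mathcal F$ as $f_1,f_2,\dots$, and add a free variable $x_0$ to (2.3). Let $\chi\in C^\infty$ equal $1$ on $[-\frac14,\frac14]$ and have support in $(-\frac12,\frac12)$. Take the objective

$$
\sum_l\chi(x_0-l)\big(f_l(y,w)+(x_0-l)^2\big),
$$

and let $Y$ consist of the points $x_0=l$, $y=w=0$. For $|x_0-l|\le\frac14$ the objective equals $f_l+(x_0-l)^2$. The assertions follow from Lemma 4.1 and Theorem 4.1(i). ∎

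Finally, the hyperbola does not benefit from good conditioning.

**Proposition 4.1.** *For every $m\ge2$ and $\kappa>1$, there is $f\in\mathcal Q(m,\kappa)$ for which local minimizers subject to $y_iw_i=\mu$, $y_i,w_i>0$, converge as $\mu\to0$ to a point with defect $m-1$.*

**Proof.** Choose $\epsilon>0$ with $\epsilon\sqrt{m-1}<\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$. Put $\bar v=5/(4\epsilon)$ and $K'=\bar v^2(\bar v-(m-1)\epsilon)>0$, and let

$$
f=-\frac14\sum_{i<m}y_i+K'y_m+\frac{\|y\|^2+\|w\|^2}2-\epsilon w_m\sum_{i<m}w_i .
$$

The extreme eigenvalues of its Hessian are $1\pm\epsilon\sqrt{m-1}$, so $f\in\mathcal Q(m,\kappa)$. The origin has defect $m-1$.

Substitute $w_i=\mu^{1/3}v_i$ and $y_i=\mu^{2/3}/v_i$. As $\mu\to0$, the function $\mu^{-2/3}f$ converges locally uniformly on $v>0$ to

$$
G(v)=-\sum_{i<m}\frac1{4v_i}+\frac{K'}{v_m}+\frac{\|v\|^2}2-\epsilon v_m\sum_{i<m}v_i .
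$$

The gradient of $G$ vanishes at $(1,\dots,1,\bar v)$. There the diagonal entries of $\nabla^2G$ are at least $\frac12$, and its off-diagonal part has norm $\epsilon\sqrt{m-1}<\frac12$. So this point is a strict local minimizer of $G$. For small $\mu$, the function $\mu^{-2/3}f$ therefore has a local minimizer in a fixed small ball around it. The corresponding points $(y,w)$ tend to the origin. ∎

**Remark.** (i) Theorem 3.1 concerns points that solve the smoothed problems to the accuracy H 3.1. We do not claim that the iterates of the algorithm in [14] reach this accuracy near degenerate points.

(ii) Theorem 4.1 proves that the unwanted local minimizers exist. It limits every convergence theorem that uses only local optimality in the smoothed problems, but it does not say that every run of an algorithm finds these points.

(iii) The lower bound is for equations that smooth each pair separately. It does not cover inequality relaxations or smoothings that couple different pairs.
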